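\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,array}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\ipM}[2]{\langle #1,\,#2\rangle_{\mc M}}
\newcommand{\nM}[1]{\|#1\|_{\mc M}}

\begin{document}

\title{\bf dHPR Revisited: An Acute-Angle Proof of the $O(1/k)$ Complexity of the Distributed Halpern Peaceman--Rachford Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence and complexity theorems of Feng, Sun, Yuan, and Zhang for the distributed Halpern Peaceman--Rachford (dHPR) method. The proof rests on one sign condition: seen from the current output, the previous and the next iterates form an angle of at most $90^\circ$ in the seminorm of the method. One use of monotonicity carries this condition from each iteration to the next, and the non-ergodic $O(1/k)$ bounds on the Karush--Kuhn--Tucker residual and the dual objective error both follow from it. The hypotheses are unchanged, the constants in the upper bounds improve, and only elementary convex analysis is quoted.
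\end{abstract}

\noindent\textbf{Keywords:} Distributed optimization, Halpern iteration, Peaceman--Rachford splitting, iteration complexity.

\section{Introduction}\label{sec:introduction}

This paper concerns the analysis of a decentralized algorithm for the convex composite distributed optimization problem (DOP)
\begin{equation}\label{eq:dop}
    \min_{x\in\mb R^p}\quad \sum_{i=1}^N \big(f_i(A_ix)+r_i(x)\big).
\end{equation}
The matrix $A_i\in\mb R^{m_i\times p}$ and the proper closed convex functions $f_i$ on $\mb R^{m_i}$ and $r_i$ on $\mb R^p$ are known only to agent $i$. No smoothness is assumed.

When the $f_i$ are smooth, \eqref{eq:dop} can be solved by proximal gradient schemes such as \emph{PG-EXTRA}~\cite{shi2015} and \emph{NIDS}~\cite{li2019nids}. For the general case, Feng et al.~\cite{feng2025} proposed \emph{dHPR}, a distributed version of the Halpern Peaceman--Rachford method~\cite{zhang2022,sun2025}. They showed that it converges, and that its Karush--Kuhn--Tucker (KKT) residual and dual objective error are $O(1/k)$ at the last iterate.

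Their proof is a chain of reductions. The symmetric Gauss--Seidel (sGS) decomposition theorem~\cite{li2019sgs} identifies dHPR with the accelerated preconditioned alternating direction method of multipliers (ADMM) of Sun et al.~\cite{sun2025}. That method is rewritten as an anchored proximal point method with a singular preconditioner. The theory of Bredies et al.~\cite{bredies2022} then turns it into a Halpern iteration~\cite{halpern1967} on a smaller space. There, Lieder's theorem~\cite{lieder2021} gives the rate and Wittmann's theorem~\cite{wittmann1992} gives convergence, and both conclusions are transferred back. Recent extensions to inexact steps~\cite{yang2026} and majorized steps~\cite{zhang2026} also build on the degenerate proximal point framework.

Considerable work has gone into the Halpern step itself. Kim~\cite{kim2021} found an accelerated proximal point method that is the same iteration in momentum form; see~\cite{contreras2023}. The standard short proof of its rate verifies the decrease of a weighted quadratic potential, which goes back to Diakonikolas~\cite{diakonikolas2020}; a recent account is~\cite[Sec.~4.1.1]{yoon2026}. He et al.~\cite{he2025} used a related inner-product inequality to analyze adaptive anchoring weights. In a study of proof simplification, Berg Thomsen et al.~\cite[App.~D.2]{thomsen2026} proved a saddle-gap bound with constant $1/4$ for Kim's method. These works are the closest to the argument below, and Remark~\ref{rmk:connection} states what is shared with them.

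The proof given here works directly with the iterates of dHPR (see Table~\ref{tab:comparison}). It has the following features:
\begin{enumerate}
    \item \textbf{A sign in place of a potential.} The rate comes from the sign of one inner product. Its induction step, \eqref{eq:swap}, exchanges two consecutive residuals. It involves no weights, no expansion of squares, and no telescoping sum.
    \item \textbf{No operator reductions.} We use neither the sGS theorem nor maximal monotonicity, and we construct no resolvent or reduced space. Convergence follows from an averaged distance inequality, without projecting onto the solution set.
    \item \textbf{One inequality for all the bounds.} Inequality \eqref{eq:key} yields the KKT bound and both objective bounds. It also lowers the coefficient $3$ in the objective bound of~\cite{feng2025} to $1/4$, which is best possible.
\end{enumerate}

\begin{table}[htbp]
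\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.18\textwidth}>{\raggedright\arraybackslash}p{0.41\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}}
\toprule
\textbf{Task} & \textbf{Proof in \cite{feng2025}, through \cite{sun2025}} & \textbf{This work}\\
\midrule
One iteration & sGS theorem, then equivalence of ADMM with a proximal point method & Four rows checked directly (Lemma~\ref{lem:step})\\
Residual rate & Factorization of the preconditioner, reduced maximal monotone operator, Lieder's theorem & One sign induction (Lemma~\ref{lem:angle})\\
Objective error & A further estimate, with coefficient $3$ & The same lemma, with coefficient $1/4$\\
Convergence & Wittmann's theorem, continuity of the preconditioned resolvent & Distance inequalities \eqref{eq:average} and \eqref{eq:euclid}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
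\label{tab:comparison}
\end{table}

Section~\ref{sec:prob} sets up the problem and the assumptions. Section~\ref{sec:dhpr} recalls the algorithm and states the theorems. Section~\ref{sec:examples} gives two examples concerning the constants, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\vspace{1em}
\noindent\textbf{Notations.}
The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm. For a symmetric $\mc M\succeq\bs0$, put $\ipM{a}{b}:=\langle a,\mc Mb\rangle$ and $\nM{a}:=\ipM{a}{a}^{1/2}$. The Cauchy--Schwarz inequality holds for this form, and $\|\mc Ma\|\le\|\mc M\|^{1/2}\nM{a}$. A proper closed convex function $g$ has conjugate $g^*$, subdifferential $\partial g$, and proximal mapping $\prox_g=(I+\partial g)^{-1}$. Besides first-order optimality conditions, we use these textbook facts~\cite{rockafellar1970}: $\partial g$ is monotone and has a closed graph; $g(a)+g^*(b)\ge\langle a,b\rangle$, with equality exactly when $a\in\partial g^*(b)$; and $\prox_g$ is nonexpansive and satisfies Moreau's identity $\prox_g+\prox_{g^*}=I$.

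\section{Problem Formulation}\label{sec:prob}

This section fixes the setting, which is that of~\cite{feng2025}.

\subsection{The Communication Graph}

The agents are the nodes of a graph with weight matrix $W=[a_{ij}]\in\mb R^{N\times N}$. The entry $a_{ij}$ is positive if $i=j$ or if $i$ receives from $j$, and is zero otherwise.
\begin{assumption}\label{ass:graph}
    The graph is strongly connected, $W=W^\top$, and $W\bs1=\bs1$.
\end{assumption}
The symmetric matrix $\bs U:=\sqrt{I-W}\otimes I_p$ is then well defined. For $\bs x=(x_1,\ldots,x_N)\in\mb R^{Np}$, the equation $\bs U\bs x=\bs0$ means $x_1=\cdots=x_N$.

\subsection{The Primal and Dual DOPs}

Let $m:=\sum_im_i$, $\bs A:=\blkdiag(A_1,\ldots,A_N)$, $f(\bs y):=\sum_if_i(y_i)$, and $r(\bs x):=\sum_ir_i(x_i)$. For $\bs u=(\bs z,\bs w,\bs v,\bs x)\in\mc U:=\mb R^m\times(\mb R^{Np})^3$, write
\[
    F(\bs u):=f^*(\bs z)+r^*(\bs v),\qquad c(\bs u):=\bs A^\top\bs z+\bs U\bs w+\bs v .
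\]
Problem \eqref{eq:dop} and its dual are
\begin{align}
    &\min_{\bs x,\bs y}\ \{f(\bs y)+r(\bs x):\ \bs U\bs x=\bs0,\ \bs A\bs x=\bs y\},\label{eq:primal}\\
    &\min_{\bs z,\bs w,\bs v}\ \{F(\bs u):\ c(\bs u)=\bs0\}.\label{eq:dual}
\end{align}
A \emph{KKT point} is a $\bs u^*\in\mc U$ with $\bs0\in\mc K\bs u^*$, where
\begin{equation}\label{eq:K}
    \mc K\bs u:=\begin{pmatrix}\partial f^*(\bs z)-\bs A\bs x\\-\bs U\bs x\\\partial r^*(\bs v)-\bs x\\c(\bs u)\end{pmatrix}
    =\partial F(\bs u)+\mc J\bs u,\qquad
    \mc J\bs u:=\begin{pmatrix}-\bs A\bs x\\-\bs U\bs x\\-\bs x\\c(\bs u)\end{pmatrix}.
\end{equation}
Since $\mc J$ is linear and skew-symmetric, $\mc K$ is monotone and has a closed graph.
\begin{assumption}\label{ass:kkt}
    A KKT point exists.
\end{assumption}
A KKT point, with $\bs y^*=\bs A\bs x^*$, solves both problems. Indeed, at feasible points the two objective values add up to at least $\langle\bs x,\bs A^\top\bs z+\bs v\rangle=0$, and equality holds at a KKT point.

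\section{dHPR and Its Complexity}\label{sec:dhpr}

This section recalls the method and then states its convergence and complexity.

\subsection{dHPR}

The method stores $\bs u_s:=(\bs z,\bs s,\bs v,\bs x)$, where $\bs s=\bs U\bs w$ replaces $\bs w$. Algorithm~\ref{alg:dhpr} is \cite[Alg.~2]{feng2025} with the variables of all agents stacked. Both minimizations separate over the agents, and multiplying by $\bs U^2=(I-W)\otimes I_p$ takes one exchange between neighbors. If $\mc S_z+\bs A\bs A^\top\succ\bs0$, both subproblems are strongly convex, so the iterates are well defined.

\begin{algorithm}[htbp]
\caption{The dHPR method of \cite{feng2025}, in stacked form}
\label{alg:dhpr}
\begin{algorithmic}[1]
\Require $\sigma>0$; a positive $\lambda_U\ge1-\lambda_{\min}(W)$; $\mc S_z=\blkdiag(\mc S_z^1,\ldots,\mc S_z^N)$ with symmetric $m_i\times m_i$ blocks $\mc S_z^i\succeq\bs0$; $\bs u^0=(\bs z^0,\bs w^0,\bs v^0,\bs x^0)\in\mc U$; $\bs s^0=\bs U\bs w^0$.
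\For{$k=0,1,\ldots$}
\State $\bar{\bs v}^{k+1}=\argmin_{\bs v}\big\{r^*(\bs v)-\langle\bs x^k,\bs v\rangle+\frac\sigma2\|\bs A^\top\bs z^k+\bs s^k+\bs v\|^2\big\}$\label{ln:v}
\State $\bar{\bs x}^{k+1}=\bs x^k-\sigma(\bs A^\top\bs z^k+\bs s^k+\bar{\bs v}^{k+1})$\label{ln:x}
\State $\bar{\bs s}^{k+\frac12}=\bs s^k+(\sigma\lambda_U)^{-1}\bs U^2(2\bar{\bs x}^{k+1}-\bs x^k)$\label{ln:s1}
\State $\bar{\bs z}^{k+1}=\argmin_{\bs z}\big\{f^*(\bs z)-\langle\bs A\bar{\bs x}^{k+1},\bs z\rangle+\frac\sigma2\|\bs A^\top\bs z+\bar{\bs s}^{k+\frac12}+\bar{\bs v}^{k+1}\|^2+\frac\sigma2\|\bs z-\bs z^k\|_{\mc S_z}^2\big\}$\label{ln:z}
\State $\bar{\bs s}^{k+1}=\bar{\bs s}^{k+\frac12}+\lambda_U^{-1}\bs U^2\bs A^\top(\bs z^k-\bar{\bs z}^{k+1})$\label{ln:s2}
\State $\hat{\bs u}_s^{k+1}=2\bar{\bs u}_s^{k+1}-\bs u_s^k$\label{ln:reflect}
\State $\bs u_s^{k+1}=\frac1{k+2}\bs u_s^0+\frac{k+1}{k+2}\hat{\bs u}_s^{k+1}$\label{ln:anchor}
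\EndFor
\State \Return $\bar{\bs u}_s^{k+1}=(\bar{\bs z}^{k+1},\bar{\bs s}^{k+1},\bar{\bs v}^{k+1},\bar{\bs x}^{k+1})$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The first result is \cite[Thm.~1]{feng2025}. Like the second, it is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:convergence}
    Let Assumptions \ref{ass:graph} and \ref{ass:kkt} hold, and let $\mc S_z^i+A_iA_i^\top\succ\bs0$ for every $i$. Then there is a KKT point $\bs u^*$ such that the outputs of Algorithm~\ref{alg:dhpr} satisfy $\bar{\bs u}_s^k\to(\bs z^*,\bs U\bs w^*,\bs v^*,\bs x^*)$. In particular, $(\bs x^*,\bs A\bs x^*)$ solves \eqref{eq:primal} and $(\bs z^*,\bs w^*,\bs v^*)$ solves \eqref{eq:dual}.
\end{theorem}

Accuracy is measured by the KKT residual and the dual objective error,
\[
    \mc R(\bs u_s):=\begin{pmatrix}\prox_f(\bs z+\bs A\bs x)-\bs A\bs x\\\bs U\bs x\\\prox_r(\bs v+\bs x)-\bs x\\\bs A^\top\bs z+\bs s+\bs v\end{pmatrix},\qquad
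    h(\bs z,\bs v):=f^*(\bs z)+r^*(\bs v)-F(\bs u^*),
\]
where $\bs u^*$ is any KKT point. Put $\bs A_U:=[\bs A^\top\ \ \bs U]$ and
\[
    \mc T:=\sigma\begin{bmatrix}\mc S_z+\lambda_U^{-1}\bs A\bs U^2\bs A^\top&\bs0\\\bs0&\lambda_UI-\bs U^2\end{bmatrix},\qquad
    \mc M:=\begin{bmatrix}\sigma\bs A_U^\top\bs A_U+\mc T&\bs0&-\bs A_U^\top\\\bs0&\bs0&\bs0\\-\bs A_U&\bs0&\sigma^{-1}I\end{bmatrix}.
\]
The matrix $\mc T$ is the one written $\mc S+\hat{\mc S}$ in~\cite{feng2025}, and $\mc T\succeq\bs0$ by the choice of $\lambda_U$. The blocks of $\mc M$ correspond to $(\bs z,\bs w)$, $\bs v$, and $\bs x$, so
\begin{equation}\label{eq:seminorm}
    \langle\bs u,\mc M\bs u\rangle=\|(\bs z,\bs w)\|_{\mc T}^2+\sigma^{-1}\|\bs x-\sigma(\bs A^\top\bs z+\bs U\bs w)\|^2 .
\end{equation}
Hence $\mc M\succeq\bs0$. The main result is the following strengthened form of \cite[Thm.~2]{feng2025}.

\begin{theorem}\label{thm:complexity}
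    Under the hypotheses of Theorem~\ref{thm:convergence}, let $\bs u^*$ be any KKT point and let $R_0:=\nM{\bs u^0-\bs u^*}$. Then, for every $k\ge0$,
    \begin{gather}
        \|\mc R(\bar{\bs u}_s^{k+1})\|\le\|\mc M\|^{1/2}\frac{R_0}{k+1}\le\left(\frac{\sigma\|\bs A_U\|+1}{\sqrt\sigma}+\big\|\sqrt{\mc T}\big\|\right)\frac{R_0}{k+1},\label{eq:kktbound}\\
        -\frac{\|\bs x^*\|}{\sqrt\sigma}\,\frac{R_0}{k+1}\le h(\bar{\bs z}^{k+1},\bar{\bs v}^{k+1})\le\left(\frac{R_0}4+\frac{\|\bs x^*\|}{\sqrt\sigma}\right)\frac{R_0}{k+1}.\label{eq:objbound}
    \end{gather}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rmk:statement}
    The bounds in \cite[Thm.~2]{feng2025} are the outer inequality of \eqref{eq:kktbound}, and \eqref{eq:objbound} with $3R_0$ in place of $R_0/4$. The initial distance is printed there as $\nM{\bs u_s^0-\bs u^*}$, which subtracts $\bs w^*$ from $\bs s^0=\bs U\bs w^0$. Since $\mc M$ acts on $\bs w$, it must be read as $\nM{\bs u^0-\bs u^*}$; Section~\ref{sec:R0} shows that the literal reading fails. The two agree when $\bs w^0=\bs0$, which covers the initialization used in the experiments of~\cite{feng2025}.
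\end{remark}

\begin{remark}[Connection with existing proofs]\label{rmk:connection}
    The inclusion in Lemma~\ref{lem:step} is what the sGS theorem~\cite{li2019sgs} and the reformulation in~\cite{sun2025} give for dHPR, and the matrix $\mc M$ comes from those works. Identity \eqref{eq:momentum} is Kim's form of the iteration~\cite{kim2021}. In the notation of Appendix~\ref{app:proof}, the potential of~\cite{diakonikolas2020,yoon2026} is, up to normalization,
    \[
        k^2\nM{\bs d^k}^2-k\ipM{\bs d^k}{\bs u^0-\bar{\bs u}^k}=-k(k+1)\ipM{\bs d^k}{\bs u^k-\bar{\bs u}^k}.
    \]
    The angle condition \eqref{eq:angle} is therefore equivalent to the known nonpositivity of this potential, and it uses the same monotonicity inequalities. The simplification lies in proving it by the exchange \eqref{eq:swap}. For the identity preconditioner, the estimate that produces the constant $1/4$ is \cite[App.~D.2, Lem.~2]{thomsen2026}. Finally, the usual convergence proof (see \cite[Sec.~4.1]{yang2026}) projects the anchor onto the reduced solution set, selects an extremal subsequence, and applies a lemma on recursive inequalities. Of these three devices we keep only the subsequence.
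\end{remark}

\section{Examples}\label{sec:examples}

In both examples $p=m_i=1$, $\bs A=\bs0$, $\mc S_z=I$, and $\sigma=1$.

\subsection{Sharpness of the Objective Bound}

Let $r=0$ and let each $f_i$ be the indicator function of $[-1,1]$. Then $f^*=\|\cdot\|_1$ and $\bs u^*=\bs0$ is a KKT point. Fix an integer $n\ge1$ and start from $\bs u^0=(2n\bs1,\bs0,\bs0,\bs0)$, so that $R_0^2=4n^2N$. The variables $\bs s,\bs v,\bs x$ stay at zero, and Line~\ref{ln:z} is soft-thresholding at level one. By induction, $\bar{\bs z}^k=\bs z^k=(2n-k)\bs1$ for $1\le k\le n$. Thus $h(\bar{\bs z}^n,\bar{\bs v}^n)=nN=R_0^2/(4n)$, and the upper bound in \eqref{eq:objbound} is attained at $k+1=n$.

\subsection{The Initial Distance}\label{sec:R0}

Let $N=2$, $a_{12}=1/8$, and $\bs b=(1,-1)$, so that $\bs U\bs b=\bs b/2$. Take $f=0$ and $r(\bs x)=\frac12\|\bs x-\bs b\|^2$. Then $\bs u^*=(\bs0,2\bs b,-\bs b,\bs0)$ is a KKT point. For $\bs u^0=(\bs0,4\bs b,-\bs b,\bs0)$ we have $\bs u_s^0=\bs u^*$. Nevertheless $\bar{\bs x}^1=-\bs b/2$, so $\bs U\bar{\bs x}^1\ne\bs0$. Hence no multiple of $\nM{\bs u_s^0-\bs u^*}$ bounds the KKT residual.

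\section{Conclusion}\label{sec:conclusion}

This paper derived the complexity bounds of dHPR from the optimality conditions of its subproblems and one sign condition, and then obtained convergence from two distance inequalities. The sign argument uses only the monotonicity of $\mc K$ and the symmetry and semidefiniteness of $\mc M$. It therefore applies to any method that satisfies an inclusion as in Lemma~\ref{lem:step} and takes the same reflection and Halpern steps.

\appendix

\section{Proof of Main Theorems}\label{app:proof}

The hypotheses of Theorem~\ref{thm:convergence} are in force throughout. To restore the variable $\bs w$, set
\begin{equation}\label{eq:w}
    \bar{\bs w}^{k+1}:=\bs w^k+(\sigma\lambda_U)^{-1}\bs U\big(2\bar{\bs x}^{k+1}-\bs x^k+\sigma\bs A^\top(\bs z^k-\bar{\bs z}^{k+1})\big),
\end{equation}
and define $\hat{\bs w}^{k+1}$ and $\bs w^{k+1}$ by the rules in Lines~\ref{ln:reflect} and~\ref{ln:anchor}. Multiplying \eqref{eq:w} by $\bs U$ gives Lines~\ref{ln:s1} and~\ref{ln:s2} combined, so $\bs s^k=\bs U\bs w^k$ and $\bar{\bs s}^k=\bs U\bar{\bs w}^k$ by induction. Let $\bs u^k,\bar{\bs u}^k,\hat{\bs u}^k$ be the iterates with $\bs w$ in place of $\bs s$. For $k\ge1$, put $\bs d^k:=\bs u^{k-1}-\bar{\bs u}^k$. Lines~\ref{ln:reflect} and~\ref{ln:anchor} become
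\begin{equation}\label{eq:halpern}
    (k+1)\bs u^k=\bs u^0+k\hat{\bs u}^k,\qquad \hat{\bs u}^k=2\bar{\bs u}^k-\bs u^{k-1}=\bar{\bs u}^k-\bs d^k .
\end{equation}
Both theorems follow from two lemmas. The first records the optimality conditions of one iteration.

\begin{lemma}\label{lem:step}
    For every $k\ge1$, we have $\mc M\bs d^k\in\mc K\bar{\bs u}^k$ and $\sqrt\sigma\,\|c(\bar{\bs u}^k)\|\le\nM{\bs d^k}$.
\end{lemma}

\begin{proof}
    Drop the index $k$, and write $\bs d=(\bs d_z,\bs d_w,\bs d_v,\bs d_x)$ and $\bs e=c(\bar{\bs u})$. Line~\ref{ln:x} says that
    \begin{equation}\label{eq:e}
        \bs d_x-\sigma(\bs A^\top\bs d_z+\bs U\bs d_w)=\sigma\bs e .
    \end{equation}
    With \eqref{eq:seminorm}, this proves the inequality. It also gives
    \[
        \mc M\bs d=\begin{pmatrix}\sigma(\mc S_z+\lambda_U^{-1}\bs A\bs U^2\bs A^\top)\bs d_z-\sigma\bs A\bs e\\\sigma(\lambda_UI-\bs U^2)\bs d_w-\sigma\bs U\bs e\\\bs0\\\bs e\end{pmatrix}.
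    \]
    The last row of $\mc M\bs d\in\mc K\bar{\bs u}$ is the definition of $\bs e$. The first three rows are rearrangements of
    \begin{align*}
        \bs0&\in\partial f^*(\bar{\bs z})-\bs A\bar{\bs x}+\sigma\bs A(\bs e-\lambda_U^{-1}\bs U^2\bs A^\top\bs d_z)-\sigma\mc S_z\bs d_z&&\text{(Lines~\ref{ln:z} and~\ref{ln:s2})},\\
        -\sigma\lambda_U\bs d_w&=\bs U(\bar{\bs x}-\bs d_x+\sigma\bs A^\top\bs d_z)=\bs U(\bar{\bs x}-\sigma\bs e-\sigma\bs U\bs d_w)&&\text{(by \eqref{eq:w} and \eqref{eq:e})},\\
        \bs0&\in\partial r^*(\bar{\bs v})-\bar{\bs x}&&\text{(Lines~\ref{ln:v} and~\ref{ln:x})}.\qedhere
    \end{align*}
\end{proof}

The second lemma is the angle condition and its consequence.

\begin{lemma}\label{lem:angle}
    For every $k\ge1$,
    \begin{equation}\label{eq:angle}
        \ipM{\bs d^k}{\bs u^k-\bar{\bs u}^k}\ge0 .
    \end{equation}
    Consequently, for any KKT point $\bs u^*$ and $R_0=\nM{\bs u^0-\bs u^*}$,
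    \begin{equation}\label{eq:key}
        0\le\ipM{\bs d^k}{\bar{\bs u}^k-\bs u^*}\le R_0\nM{\bs d^k}-k\nM{\bs d^k}^2\le\frac{R_0^2}{4k}.
    \end{equation}
    In particular, $\nM{\bs d^k}\le R_0/k$.
\end{lemma}

\begin{proof}
    Since $\bs u^1=\bar{\bs u}^1$, \eqref{eq:angle} holds for $k=1$. Subtracting \eqref{eq:halpern} at $k$ from \eqref{eq:halpern} at $k+1$ gives
    \begin{equation}\label{eq:momentum}
        \bs u^{k+1}-\bar{\bs u}^{k+1}=\tfrac k{k+2}\big(\bar{\bs u}^{k+1}-\bar{\bs u}^k+\bs d^k\big).
    \end{equation}
    By Lemma~\ref{lem:step} and the monotonicity of $\mc K$, we have $\ipM{\bs d^{k+1}}{\bar{\bs u}^{k+1}-\bar{\bs u}^k}\ge\ipM{\bs d^k}{\bar{\bs u}^{k+1}-\bar{\bs u}^k}$. Add $\ipM{\bs d^{k+1}}{\bs d^k}$ to both sides:
    \begin{equation}\label{eq:swap}
        \ipM{\bs d^{k+1}}{\bar{\bs u}^{k+1}-\bar{\bs u}^k+\bs d^k}\ge\ipM{\bs d^k}{\bar{\bs u}^{k+1}-\bar{\bs u}^k+\bs d^{k+1}}=\ipM{\bs d^k}{\bs u^k-\bar{\bs u}^k}.
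    \end{equation}
    In view of \eqref{eq:momentum}, this proves \eqref{eq:angle} by induction.

    The first inequality in \eqref{eq:key} is the monotonicity of $\mc K$ between $\bar{\bs u}^k$ and $\bs u^*$. For the second, rewrite \eqref{eq:halpern} as
    \[
        \bar{\bs u}^k-\bs u^*=(\bs u^0-\bs u^*)-k\bs d^k-(k+1)(\bs u^k-\bar{\bs u}^k),
    \]
    take the $\mc M$-inner product with $\bs d^k$, and apply \eqref{eq:angle} and the Cauchy--Schwarz inequality. The remaining claims hold because $R_0t-kt^2$ has maximum $R_0^2/(4k)$ and is negative for $t>R_0/k$.
\end{proof}

We now prove the two theorems. Neither proof uses the other.

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
    \emph{An averaged inequality.} Let $\bs u^*$ be any KKT point. The vectors $\bs u^{k-1}-\bs u^*$ and $\hat{\bs u}^k-\bs u^*$ equal $(\bar{\bs u}^k-\bs u^*)\pm\bs d^k$. The first inequality in \eqref{eq:key} therefore gives
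    \begin{equation}\label{eq:fejer}
        \max\big\{\nM{\hat{\bs u}^k-\bs u^*},\ \nM{\bar{\bs u}^k-\bs u^*}\big\}\le\nM{\bs u^{k-1}-\bs u^*}.
    \end{equation}
    Since $\bs u^k$ is the barycenter of $\bs u^0$ and $\hat{\bs u}^k$ with weights $1$ and $k$,
    \[
        (k+1)\nM{\bs u^k-\bs u^*}^2+\nM{\bs u^k-\bs u^0}^2+k\nM{\bs u^k-\hat{\bs u}^k}^2=\nM{\bs u^0-\bs u^*}^2+k\nM{\hat{\bs u}^k-\bs u^*}^2 .
    \]
    Drop the third term, bound the last one by \eqref{eq:fejer}, and sum over the first $k$ iterations. This yields
    \begin{equation}\label{eq:average}
        \nM{\bs u^k-\bs u^*}^2\le\nM{\bs u^*-\bs u^0}^2-\frac1{k+1}\sum_{j=0}^k\nM{\bs u^j-\bs u^0}^2 .
    \end{equation}

    \emph{From the seminorm to the norm.} Let $\bs\delta=\bar{\bs u}^k-\bs u^*$ and $\bs\eta=\bs u^{k-1}-\bs u^*$. Line~\ref{ln:x} and $c(\bs u^*)=\bs0$ give $\bs\delta_x+\sigma\bs\delta_v=\bs\eta_x-\sigma(\bs A^\top\bs\eta_z+\bs U\bs\eta_w)$. Also $\langle\bs\delta_x,\bs\delta_v\rangle\ge0$, because $\bar{\bs x}^k\in\partial r^*(\bar{\bs v}^k)$ and $\bs x^*\in\partial r^*(\bs v^*)$. By \eqref{eq:seminorm} and \eqref{eq:fejer},
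    \[
        Q(\bs\delta):=\nM{\bs\delta}^2+\sigma^{-1}\|\bs\delta_x\|^2+\sigma\|\bs\delta_v\|^2\le2\nM{\bs\eta}^2 .
    \]
    The quadratic form $Q$ is positive definite. Indeed, if $Q(\bs u)=0$, then $\bs x=\bs v=\bs0$, and \eqref{eq:seminorm} gives
    \[
        \bs A^\top\bs z+\bs U\bs w=\bs0,\qquad\mc S_z\bs z=\bs0,\qquad\bs U\bs A^\top\bs z=\bs0,\qquad\lambda_U\bs w=\bs U^2\bs w .
    \]
    Hence $\lambda_U\bs w=-\bs U\bs A^\top\bs z=\bs0$. Then $\bs A^\top\bs z=\bs0$, and $\mc S_z+\bs A\bs A^\top\succ\bs0$ forces $\bs z=\bs0$. So there is a constant $C$ such that
    \begin{equation}\label{eq:euclid}
        \|\bar{\bs u}^k-\bs u^*\|\le C\nM{\bs u^{k-1}-\bs u^*}\qquad(k\ge1).
    \end{equation}

    \emph{The nearest cluster point.} By \eqref{eq:average} and \eqref{eq:euclid}, the sequence $\{\bar{\bs u}^k\}$ is bounded and $\ell:=\liminf_k\nM{\bs u^k-\bs u^0}$ is finite. Choose a subsequence along which $\nM{\bs u^{k-1}-\bs u^0}\to\ell$ and $\bar{\bs u}^k$ converges, say to $\bs u^\infty$. Since $\nM{\bs d^k}\to0$, we have $\nM{\bs u^\infty-\bs u^0}=\ell$ and $\mc M\bs d^k\to\bs0$. By Lemma~\ref{lem:step} and the closed graph of $\mc K$, the point $\bs u^\infty$ is a KKT point. Now take $\bs u^*=\bs u^\infty$ in \eqref{eq:average}. The first term on the right is $\ell^2$, and the average has lower limit at least $\ell^2$. Hence $\nM{\bs u^k-\bs u^\infty}\to0$ along the whole sequence. By \eqref{eq:euclid}, $\bar{\bs u}^k\to\bs u^\infty$, and so $\bar{\bs s}^k\to\bs U\bs w^\infty$.
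\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
    Write $\bar{\bs u}=\bar{\bs u}^{k+1}$, $\bs d=\bs d^{k+1}$, and $\bs\xi=\mc M\bs d$. By the two lemmas, $\bs\xi\in\mc K\bar{\bs u}$ and $\nM{\bs d}\le R_0/(k+1)$.

    \emph{KKT residual.} The first row of $\bs\xi\in\mc K\bar{\bs u}$ says that $\bar{\bs z}=\prox_{f^*}(\bar{\bs z}+\bs A\bar{\bs x}+\bs\xi_z)$. By Moreau's identity and nonexpansiveness,
    \[
        \|\prox_f(\bar{\bs z}+\bs A\bar{\bs x})-\bs A\bar{\bs x}\|=\|\bar{\bs z}-\prox_{f^*}(\bar{\bs z}+\bs A\bar{\bs x})\|\le\|\bs\xi_z\| .
    \]
    In the same way, the third block of $\mc R(\bar{\bs u}_s)$ has norm at most $\|\bs\xi_v\|$. The other two blocks are $-\bs\xi_w$ and $\bs\xi_x$. Thus $\|\mc R(\bar{\bs u}_s)\|\le\|\bs\xi\|\le\|\mc M\|^{1/2}\nM{\bs d}$. By \eqref{eq:seminorm} and the triangle inequality, $\|\mc M\|^{1/2}\le\|\sqrt{\mc T}\|+(1+\sigma\|\bs A_U\|)/\sqrt\sigma$. This proves \eqref{eq:kktbound}.

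    \emph{Objective error.} Since $\mc J$ is skew-symmetric and $c(\bs u^*)=\bs0$,
    \[
        -\langle\mc J\bar{\bs u},\,\bar{\bs u}-\bs u^*\rangle=-\langle\mc J\bs u^*,\,\bar{\bs u}-\bs u^*\rangle=\langle\bs x^*,\,c(\bar{\bs u})\rangle .
    \]
    The subgradient inequalities for $-\mc J\bs u^*\in\partial F(\bs u^*)$ and $\mc M\bs d-\mc J\bar{\bs u}\in\partial F(\bar{\bs u})$ therefore read
    \[
        \langle\bs x^*,\,c(\bar{\bs u})\rangle\le h(\bar{\bs z},\bar{\bs v})\le\langle\bs x^*,\,c(\bar{\bs u})\rangle+\ipM{\bs d}{\bar{\bs u}-\bs u^*}.
    \]
    Lemma~\ref{lem:step} gives $\|c(\bar{\bs u})\|\le R_0/(\sqrt\sigma\,(k+1))$, and the last term is at most $R_0^2/(4(k+1))$ by \eqref{eq:key}. This proves \eqref{eq:objbound}.
\end{proof}

\end{document}
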